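# Global Convergence of Bayesian Learning with Feedback Annealing in Finite-Player, Finite-Action Games

Claude

*Autonomous unpublished manuscript*

**Abstract:**

This paper studies the "modified Bayesian" learning algorithm of Brock, Marimon, Rust and Sargent (1988), now called stochastic fictitious play. Players best respond to the observed frequencies of their opponents' actions, subject to private payoff shocks of size σ. Those authors conjectured that, under rank and stability conditions, slowly lowering σ leads the players along a homotopy path to a Nash equilibrium. We show that no stability condition is needed if σ may respond to past play. There is one rule for σ, using no information about payoffs, priors or shock distributions, under which beliefs and choice probabilities converge with probability 1 to an exact Nash equilibrium in almost every N-player game. The rule can be made asymptotically equivalent to $c/\log t$ or to $c/t^a$ for any $0<a<1$, and beliefs then converge at that rate. For logit shocks, a version of the rule selects the endpoint of the homotopy path with probability arbitrarily close to 1. Without feedback, the same schedules give convergent play with probability 0 on an open set of games.

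---

Nash equilibrium (NE) is easier to accept as a prediction if players who know nothing of one another's payoffs can learn to play it. Brock, Marimon, Rust and Sargent (1988), hereafter BMRS, asked for a learning algorithm that is privacy-preserving, decentralized and globally convergent. In their main candidate, each player holds Dirichlet posteriors about his opponents' play and maximizes expected payoff plus a private shock scaled by a "temperature" σ. The rest points are the Bayesian Nash equilibria (BNE) of the game with shocks. They contain a path that starts at σ=∞ and ends at a NE. BMRS conjectured that cooling at a rate such as $1/\sqrt t$ or $1/\log t$ would carry the players along this path, given suitable rank and stability conditions.

There are two obstacles. The path can turn back in σ, and BMRS saw no simple way to interpret such reversals as learning. The path can also be unstable where it does not turn. The cycles of Shapley (1964) and Jordan (1993), and the nonconvergence results of Benaïm and Hirsch (1999), have since led to the view that this algorithm can succeed only in special classes of games.

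This paper shows that both obstacles disappear when the number σ depends on the actions observed so far. We call such a rule a *thermostat*. Each player can evaluate it for himself, so no auctioneer is needed. Beliefs and choice rules are exactly those of BMRS. Sections 2 and 3 show that in almost every game the temperature alone can steer the mean dynamics along the whole path, through all turns and unstable stretches. Section 4 proves the main result, Theorem 2: a single thermostat gives almost sure convergence to a NE in almost every game, while differing from a prescribed cooling schedule by a factor that tends to 1. Section 5 treats equilibrium selection. Section 6 shows that neither the feedback nor the exclusion of a null set of games can be dropped.

The idea is that the full-rank condition of homotopy theory is the case λ=0 of the Hautus test for controllability, with temperature as the input. Generically the test also holds at every unstable eigenvalue, except at countably many points of the path. Control can be lost at those points, but they are hyperbolic, and we cross them along invariant manifolds. Near σ=0 a change of scale produces a fixed control system, which a linear filter of the observed actions stabilizes. A finite list of rational numbers therefore suffices to make any given generic game converge. The thermostat tries such lists until one passes a test that uses no payoffs.

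For fixed σ, Fudenberg and Kreps (1993), Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005) prove convergence in classes such as 2×2, zero-sum, potential and supermodular games. Hart and Mas-Colell (2003) rule out general convergence for uncoupled dynamics whose only state is the strategy profile; a thermostat has additional memory. General convergence results have been obtained by redesigning beliefs or responses (Foster and Young, 2003, 2006; Hart and Mas-Colell, 2006). In particular, Germano and Lugosi (2007) obtain almost sure convergence in generic games by random search over mixed strategies. We know of no earlier result of this generality for players who make random utility responses to empirical frequencies. The closest work in method is that of Shamma and Arslan (2005) and Toonsi and Shamma (2025). They stabilize mixed equilibria *locally*, using filters that suit the given game and alter whole vectors of forecasts or payoffs. Leonardos and Piliouras (2020) use temperature changes to select among stable equilibria of coordination and potential games.

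Several tools come from control theory. Stabilization by small changes in one parameter is familiar from Ott, Grebogi and Yorke (1990), "washout" filters from Abed, Wang and Chen (1994), and search through a dense list of controllers from Mårtensson (1985). Coron and Trélat (2004) steer along paths of steady states. Siettos, Maroudas and Kevrekidis (2003) and Barton and Sieber (2013) track unstable branches by feedback through the bifurcation parameter. Panagiotopoulos et al. (2022) note that such control fails at isolated points, and use a second input. We have only one.

Our result is a possibility theorem. The players must share the thermostat, we give no bound on the length of its search, and we do not offer it as a description of human subjects.

## 2. Controllability of the Path of Bayesian Nash Equilibria

There are $N\ge2$ players, and player $i$ has $n_i\ge 2$ actions. A game $u$ is a point of the Euclidean space $U$ of payoff tables, and "almost every" refers to Lebesgue measure. Let $S$ be the product of the players' simplices. Fix a reference action for each player, and use the probabilities of the other $n=\sum_i(n_i-1)$ actions as coordinates on $S$.

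Let $v(p)\in R^n$ list the expected payoff of each of these actions against $p$, minus that of the same player's reference action. It is polynomial in $p$ and linear in $u$. Its Jacobian lies in the space $Z$ of $n\times n$ matrices whose $N$ diagonal blocks vanish.

Player $i$ receives an extra payoff $\sigma\eta_i(k)$ from action $k$. The vectors $\eta_i$ are independent, with densities $q_i$ satisfying:

**(A1)** $q_i$ has finite first moments. For each set $K_i$ of player $i$'s actions and each $k\in K_i$, the probability that $k$ maximizes $y(l)+\eta_i(l)$ over $l\in K_i$ is a $C^\infty$ function of $y$, with strictly negative derivative in $y(l)$ for each $l\in K_i\setminus\{k\}$.

Extreme value (logit) and nondegenerate normal shocks qualify. Let $\Pi(w)\in S$ be the choice probabilities when the payoff differences are $w\in R^n$ and σ=1. The matrix $D\Pi$ is block diagonal, and it is symmetric by the Williams-Daly-Zachary theorem (McFadden, 1981). By (A1) it has a strictly dominant positive diagonal, so it is positive definite. Since $\Pi(w)$ approaches the boundary of $S$ as $|w|\to\infty$, Π is a diffeomorphism of $R^n$ onto the interior of $S$.

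Given nonempty action sets $K=(K_1,\dots,K_N)$, put $m=\sum_i(|K_i|-1)$. Let $v_K:S\to R^m$ give the payoff differences within the sets $K_i$, relative to one member of each. Let $\Pi_K:R^m\to S$ give the choice probabilities when choice is restricted to $K$. It is a diffeomorphism onto the relative interior of the corresponding face.

Write $\beta=1/\sigma>0$. The BNE correspond to the zeros of

$$F(p,\beta)=\Pi(\beta v(p))-p. \tag{1}$$

At a zero, put $w=\beta v(p)$ and $M=\beta\,Dv(p)D\Pi(w)\in Z$. Then

$$\partial F/\partial p=D\Pi\,(M-I)\,D\Pi^{-1},\qquad \partial F/\partial\beta=D\Pi\,w/\beta. \tag{2}$$

Call a matrix *stable* if all its eigenvalues have negative real parts. We use two standard facts about a system $\dot y=Ay+Ba$ with scalar input $a$ (Sontag, 1998, Chapters 3, 5 and 7).

**(L1)** Suppose $[A-\lambda I,\,B]$ has full row rank whenever $\mathrm{Re}\,\lambda\ge0$. Then $A+Bg^\top$ is stable for some $g$. Moreover, every point of the unstable subspace of $A$ can be reached from 0 in unit time by a step function input.

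**(L2)** Suppose also that one observes $o=Ey+E'a$, and that no eigenvector of $A$ with $\mathrm{Re}\,\lambda\geq 0$ lies in $\ker E$. Then some filter $\dot\xi=G\xi+Ho$, $a=g\cdot\xi$ makes the joint system in $(y,\xi)$ stable.

**Definition.** A pair $(M,w)\in Z\times R^n$ is *good* if $[M-\lambda I,\,w]$ has rank $n$ for every complex $\lambda\ne0$. A zero of $F$ is *good* if its pair is good, and *hyperbolic* if no eigenvalue of $M$ has real part 1.

By (2), fact (L1) applies to the linearization of $F$ at a good zero.

**Lemma 1.** For any block sizes, the pairs that are not good form a semialgebraic set Λ of codimension at least 1. Those pairs in Λ for which $M$ has an eigenvalue with real part 1 form a semialgebraic set $\Lambda_0$ of codimension at least 2.

**Proof.** Both sets are semialgebraic by the Tarski-Seidenberg theorem. Let $\bar n$ be the largest block size and $h=\min\{n,2(n-\bar n)\}$. Every $M\in Z$ has rank at most $h$. Its characteristic polynomial is therefore $\lambda^{n-h}\chi_M(\lambda)$, with $\chi_M$ monic of degree $h$.

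There are $\lfloor h/2\rfloor$ disjoint pairs of indices, each pair drawn from two different blocks. If $\bar n\ge n/2$, pair each index outside the largest block with one inside it. Otherwise list the indices block by block and pair $k$ with $k+\lceil n/2\rceil$. Set $M_{kl}=M_{lk}=j$ for the $j$th pair $(k,l)$, and set all other entries to zero. The roots of $\chi_M$ are then $\pm1,\dots,\pm\lfloor h/2\rfloor$, together with 0 if $h$ is odd.

Thus the discriminant of $\chi_M$ is not identically zero, and for almost every $M$ all nonzero eigenvalues are simple. For such $M$, the pair $(M,w)$ is good unless one of finitely many left eigenvectors annihilates $w$. Hence Λ is null, and so has codimension at least 1.

The map $(M,w,a)\mapsto(aM,w)$ sends $\Lambda_0\times(0,\infty)$ into Λ. Its fibers are finite, since $a$ must be the real part of an eigenvalue of $aM$. Hence $\dim\Lambda_0+1\le\dim\Lambda$. ∎

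At a NE $p^*$ with support $K$, write
$$w^*=\Pi_K^{-1}(p^*),\qquad J=Dv_K(p^*),\qquad C=D\Pi_K(w^*).$$
The matrix $C$ is injective, and $JC$ is an $m\times m$ matrix with zero diagonal blocks.

**Definition.** A game is *generic* if:

**(G1)** It has finitely many NE. At each of them, unused actions are strictly inferior, $JC$ is invertible, and $(JC,w^*)$ is good. (The last two conditions are vacuous if $m=0$.)

**(G2)** All but countably many zeros of $F$ are good, and the others are hyperbolic.

**Lemma 2.** Almost every game is generic.

**Proof.** Every affine map with Jacobian in $Z$ is the map $v$ of some game. So for fixed $p$, the linear map $u\mapsto(v(p),Dv(p))$ is onto $R^n\times Z$. It follows that

$$\Phi(u,w,\beta)=\big(\beta v(\Pi(w))-w,\ \ \beta Dv(\Pi(w))D\Pi(w),\ \ w\big) \tag{3}$$

is a submersion into $R^n\times Z\times R^n$. By Lemma 1, $\Phi^{-1}(\{0\}\times\Lambda)$ is a finite union of manifolds of dimension at most $\dim U$. By Sard's theorem, its fiber over almost every $u$ is countable. The set $\Phi^{-1}(\{0\}\times\Lambda_0)$ has dimension less than $\dim U$, so it projects to a null set. This proves (G2).

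Harsanyi (1973) showed that almost every game has finitely many NE, all quasi-strict and regular. This gives (G1) except for goodness. For each $K$, the map
$$(u,w)\mapsto\big(v_K(\Pi_K(w)),\ Dv_K(\Pi_K(w))D\Pi_K(w),\ w\big)$$
is likewise a submersion on $U\times R^m$. By Lemma 1 with block sizes $|K_i|-1$, the preimage of $\{0\}\times\Lambda$ has dimension less than $\dim U$. It too projects to a null set. ∎

For logit shocks, the next lemma is essentially due to McKelvey and Palfrey (1995).

**Lemma 3.** In a generic game, the zeros of $F$ with small β belong to a smooth arc Γ of zeros. Along one end of Γ, $\beta\to0$. Along the other, $\beta\to\infty$ and $p$ converges to a NE.

**Proof.** By (G2), $[M-I,w]$ has full rank at every zero. The zeros therefore form a one-dimensional manifold, closed in $S\times(0,\infty)$. For small β, the map $p\mapsto\Pi(\beta v(p))$ is a contraction and the zero is unique. The component Γ containing these zeros is thus a properly embedded line. Along each end β tends to 0 or ∞, and by uniqueness it tends to 0 along exactly one.

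Along the other end, every cluster point of $p$ is a NE, because an action that is inferior at the cluster point gets vanishing probability. The cluster set is connected and, by (G1), finite. ∎

We record two estimates near a NE $p^*$ of a generic game. Let $r(p)$ be the total probability, summed over players, of actions outside the support $K$. For $p\in S$ near $p^*$ and all σ>0,

$$|p-p^*|\le c\,(|v_K(p)|+r(p)), \tag{4}$$

$$r\big(\Pi(v(p)/\sigma)\big)+\big|\Pi(v(p)/\sigma)-\Pi_K(v_K(p)/\sigma)\big|\le c\,\sigma. \tag{5}$$

Estimate (4) holds because $v_K$ and the probabilities of the unused actions form a local coordinate system, by (G1). For (5), an action outside $K$ is chosen only if a shock difference exceeds a constant times $1/\sigma$. By Markov's inequality this has probability $O(\sigma)$. Otherwise the restricted and unrestricted choices agree. Note that (5) holds separately for each player.

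## 3. Following the Path by Varying the Temperature

A *plan* is a step function $b:[0,\tau_b]\to(0,\infty)$ with $\tau_b>0$. It is *rational* if its values and breakpoints, including $\tau_b$, are rational. A plan moves points of $S$ by the differential equation

$$dp/d\tau=F(p,b(\tau)). \tag{6}$$

Write points of Γ as $e=(p_e,\beta_e)$.

**Theorem 1.** Let the game be generic, let $e,e'$ be good points of Γ, and let $W$ be an open neighborhood of Γ. There are plans that lead from $p_e$ arbitrarily close to $p_{e'}$ while keeping $(p(\tau),b(\tau))$ in $W$.

**Proof.** Consider only trajectories whose closures lie in $W$. Let $B(e)$ be the set of points from which plans lead arbitrarily close to $p_e$, and write $e\to e'$ if $p_e\in B(e')$.

Suppose first that $e_0\in\Gamma$ is good. Choose $g$ by (L1), and choose a quadratic Liapunov function for the stable matrix $\partial F/\partial p+(\partial F/\partial\beta)g^\top$ at $e_0$. The same quadratic form, centered at $p_e$, decreases exponentially under the feedback $\beta=\beta_e+g\cdot(p-p_e)$ whenever $e$ is near $e_0$ and $p$ is near $p_{e_0}$. On bounded time intervals the resulting controls are uniform limits of plans. So one neighborhood of $p_{e_0}$ lies in $B(e)$ for every $e\in\Gamma$ near $e_0$.

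Taking $e=e_0$ and using continuous dependence on initial conditions, we see that $B(e)$ is open for every good $e$. Hence the relation → is transitive on good points.

We claim that *every* $e_0\in\Gamma$ has a neighborhood in which $e\to e'$ for all good $e,e'$. This was just shown for good $e_0$, so by (G2) we may suppose that $e_0$ is hyperbolic.

With β held at $\beta_{e_0}$, the local stable and unstable manifolds of $p_{e_0}$ meet transversally at $p_{e_0}$. They vary $C^1$-continuously with β. So for $e,e'$ near $e_0$, the local unstable manifold of $p_e$ under $\beta_e$ meets the local stable manifold of $p_{e'}$ under $\beta_{e'}$ at some point $y$. The constant control $\beta_{e'}$ shows that $y$ lies in the open set $B(e')$. It remains to steer from $p_e$ close to $y$.

Since $e$ is good, (L1) gives step functions $a_1,\dots,a_h$ on $[0,1]$ whose linearized responses form a basis of the unstable subspace at $e$. Start from $p_e$ and use the plans $\beta_e+\sum_j\epsilon_ja_j$, with ε small. Their endpoints form a $C^1$ disc through $p_e$ whose tangent space is that subspace. Now hold β at $\beta_e$. By the inclination lemma, the forward images of such a disc, cut down to a small neighborhood of the rest point, converge to the local unstable manifold (Katok and Hasselblatt, 1995, Section 6.2). They therefore come arbitrarily close to $y$. This proves the claim.

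Cover the subarc between any two good points by a finite chain of overlapping open arcs with the claimed property. Each overlap contains a good point, by (G2). Transitivity completes the proof. ∎

**Corollary.** For each good $e\in\Gamma$ and each neighborhood of $p_e$, a single rational plan sends all of $S$ into that neighborhood.

**Proof.** Take a good $e_1\in\Gamma$ with $\beta_{e_1}$ so small that $\Pi(\beta_{e_1}v(\cdot))$ is a contraction. Holding β at this value brings all of $S$ uniformly close to $p_{e_1}$. Follow this with a plan from Theorem 1, and approximate by a rational plan. ∎

## 4. Convergence of the Modified Bayesian Learning Algorithm with Feedback

The game is played at dates $t=1,2,\dots$. Let $d(t)$ be the vertex of $S$ played at date $t$, which all players observe. Starting from the barycenter $p(1)$, define the empirical frequencies by

$$p(t+1)=p(t)+\frac{d(t)-p(t)}{t+1}. \tag{7}$$

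Each player has independent Dirichlet priors over his opponents' mixed strategies. The priors may differ across players and need not be known to anyone else. All posterior means equal $p(t)+O(1/t)$.

At date $t$ player $i$ draws a fresh shock $\eta_i(t)$ from $q_i$. He chooses the action $k$ that maximizes his posterior expected payoff plus $\sigma(t)\eta_i(t)(k)$. A *thermostat* is a function that gives $\sigma(t)>0$ in terms of $d(1),\dots,d(t-1)$. Writing $E_t$ for expectation given this history, the choice probabilities are

$$x(t)=E_t\,d(t)=\Pi(\omega(t)),\qquad \omega(t)=\frac{v(p(t))+O(1/t)}{\sigma(t)}. \tag{8}$$

Fix a reference schedule $\bar\sigma$ satisfying:

**(A2)** $\bar\sigma(t)>0$ decreases to 0. For some $\alpha\in(0,1)$, $t^\alpha\bar\sigma(t)$ is eventually nondecreasing and tends to ∞.

This includes $c/\log(t+1)$ and $c/t^a$ for $0<a<1$.

**Theorem 2.** There is a thermostat, depending only on $n_1,\dots,n_N$ and $\bar\sigma$, with the following property. For all shock densities satisfying (A1), every generic game and all Dirichlet priors, with probability 1:

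1. $\sigma(t)/\bar\sigma(t)\to1$;
2. $x(t)$, $p(t)$ and all posterior means converge to a single Nash equilibrium $p^*$;
3. $|p(t)-p^*|=O(\bar\sigma(t))$.

The limit and the implied constant may be random. With $\bar\sigma(t)=t^{-a}$ and $a>1/2$, beliefs converge faster than they would under independent draws from a mixed equilibrium itself.

We now define the thermostat. A *program* consists of a rational plan $b$, a rational $\sigma_0>0$, and rational arrays $G,H,g$ of sizes $\ell\times\ell$, $\ell\times n$ and $\ell\times1$, for some $\ell$. A *trial* of a program, begun at date $T_0$, has two phases.

*Steering.* For $T_0\le t<T=\lceil T_0e^{\tau_b}\rceil$, set $\sigma(t)=1/b(\log(t/T_0))$.

*Cooling.* For $t\ge T$, put

$$s(t)=\max\{\bar\sigma(t),\,\sigma_0(T/t)^\alpha\},\qquad \gamma(t)=\frac1{(t+1)s(t)},\qquad \theta(t)=s(t)+\gamma(t)^{1/3}. \tag{9}$$

Starting from $z(T)=p(T)$ and $\xi(T)=0$, set

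$$\begin{aligned}
\sigma(t)&=s(t)\exp(-g\cdot\xi(t)),\\
z(t+1)&=z(t)+\gamma(t)[d(t)-z(t)],\\
\xi(t+1)&=\xi(t)+\gamma(t)[G\xi(t)+H(d(t)-z(t))].
\end{aligned} \tag{10}$$

The trial is *abandoned* at the first date $t\ge T$ at which

$$|\xi(t)|+|z(t)-p(t)|>\theta(t)^{1/2}. \tag{11}$$

Thus $z$ averages recent play, ξ adjusts the temperature in response to surprises, and the test compares recent play with long-run frequencies.

Fix a list in which each of the countably many programs appears infinitely often. The thermostat tries them in order, beginning a new trial whenever one is abandoned. We show that some program is likely to survive (Lemma 5), and that any surviving trial converges (Lemma 6).

**Lemma 4.** Fix a plan. As $T_0\to\infty$, the distance between $p(T)$ and the endpoint of (6) started at $p(T_0)$ tends to 0 in probability. This is uniform over earlier histories, bounded sets of games, and priors for which the $O(1/t)$ error has a given bound.

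**Proof.** During steering, (7) is an Euler scheme for (6), with $O(1/T_0)$ accumulated deterministic error, plus a martingale of total variance $O(1/T_0)$. Apply Doob's and Gronwall's inequalities. ∎

Two further estimates will be used. If $T$ is large given $\sigma_0$, then $s(T)=\sigma_0$, $s$ is nonincreasing and $t^\alpha s(t)$ is nondecreasing. Hence, for $t\geq T$,

$$\sum_{T\le j<t}s(j)\le\frac{t\,s(t)}{1-\alpha},\qquad \gamma(t)\le t^{\alpha-1},\qquad \frac{f(t+1)}{f(t)}\ge1-\gamma(t)s(t)\ \text{ for } f=s,\gamma,\theta. \tag{12}$$

Next fix any support $K$. Since $0\le r(d(t))\le N$ and $e^y\le1+2y$ on $[0,1]$, the exponential of $N^{-1}\sum_j[r(d(j))-2r(x(j))]$ is a supermartingale. So, conditionally on the history at $T$,

$$P\Big\{\sup_t\sum_{T\le j<t}[r(d(j))-2r(x(j))]>\lambda\Big\}\le e^{-\lambda/N}. \tag{13}$$

**Lemma 5.** Let $u$ be generic and let $p^*$ be the NE at the end of Γ. There is a program such that, for any priors, the probability that its trial is never abandoned and $p(t)\to p^*$ tends to 1 as $T_0\to\infty$, uniformly over earlier histories. The same program has this property in every game near $u$, with $p^*$ replaced by the nearby NE with the same support.

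**Proof.** *Step 1: the filter.* We will see that the cooling phase is governed, with $w=v_K(p)/s$, by the system

$$\dot w=J(x-p^*),\quad \dot z=x-z,\quad \dot\xi=G\xi+H(x-z),\qquad x=\Pi_K(e^{g\cdot\xi}w). \tag{14}$$

For every filter, $(w^*,p^*,0)$ is a rest point. Regard $a=g\cdot\xi$ as an input and $x-z$ as the observation $o$. The first two equations linearize to
$$\delta\dot w=JC(\delta w+w^*a),\qquad \delta\dot z=o=C(\delta w+w^*a)-\delta z .$$

Consider a left eigenvector of this system with $\mathrm{Re}\,\lambda\ge0$. Its $z$-component is zero. Its $w$-component $f$ satisfies $fJC=\lambda f$, so $\lambda\ne0$. Then $fJCw^*=\lambda fw^*\ne0$ by (G1). This verifies the rank condition of (L1).

A right eigenvector with $C\delta w-\delta z=0$ would satisfy $\lambda\,\delta z=0$ and $JC\,\delta w=\lambda\,\delta w$. If $\delta w\ne0$ then $\lambda\ne0$, so $C\delta w=\delta z=0$, contradicting the injectivity of $C$. If $\delta w=0$ then $\delta z=0$. So there is no such eigenvector.

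By (L2), some $G,H,g$ make the Jacobian $A$ of (14) at the rest point stable. Stability is an open condition, so they can be taken rational. Choose an inner product norm $\|\cdot\|$ and $\kappa>0$ such that $\|I+\gamma A\|\le1-2\kappa\gamma$ for all small γ>0.

Below, constants $c,c_0,c_1$ do not depend on $\sigma_0$, $T$ or the priors. We take $\sigma_0$ small, and then $T$ large given $\sigma_0$ and the priors.

*Step 2: the plan.* Let $e$ move along Γ toward $p^*$, and put $\sigma_e=1/\beta_e$ and $w_e=v_K(p_e)/\sigma_e$. By (5), $r(p_e)=O(\sigma_e)$ and $\Pi_K(w_e)=p_e+O(\sigma_e)$. Hence $w_e\to w^*$. Now (4) gives $|p_e-p^*|=O(\sigma_e)$, and so $|w_e-w^*|=O(\sigma_e)$.

Good points are dense in Γ. By the Corollary, there are therefore arbitrarily small rational $\sigma_0$ for which some rational plan sends all of $S$ into the set

$$r(p)+\big\|\big(v_K(p)/\sigma_0-w^*,\ p-p^*,\ 0\big)\big\|<c_0\sigma_0. \tag{15}$$

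Use this plan. By Lemma 4, $p(T)$ satisfies (15) with probability tending to 1. Condition on such a history, and let (10) run forever regardless of the test. It suffices to show that, with probability tending to 1, (11) never occurs and $p(t)\to p^*$.

*Step 3: unused actions.* Put $w(t)=v_K(p(t))/s(t)$ and
$$y(t)=(w(t)-w^*,\ z(t)-p^*,\ \xi(t)).$$
Choose $\delta_0$ so that (4) and (5) hold within distance $2\delta_0$ of $p^*$. Let ν be the first date $t\geq T$ at which $|p(t)-p^*|>\delta_0$ or $\|y(t)\|>1$. For $t<\nu$, the ratio $\sigma(t)/s(t)$ is bounded above and away from zero, so $r(x(t))\le c\,s(t)$ by (5).

Discard the event in (13) with $\lambda=T\sigma_0$, whose probability tends to 0. By (12) and (15), for $t<\nu$,
$$t\,r(p(t))=T\,r(p(T))+\sum_{T\le j<t}r(d(j))\le(c_0+1)T\sigma_0+c\sum_{T\le j<t}s(j)\le c\,t\,s(t).$$
Then (4) gives

$$|p(t)-p^*|\le c\,s(t)\qquad(t<\nu). \tag{16}$$

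*Step 4: the recursion.* Let $t<\nu$. From (7), (16) and $s(t)/s(t+1)=1+O(1/t)$,
$$w(t+1)-w(t)=\gamma(t)\,[J(d(t)-p^*)+O(s(t)+\gamma(t))].$$
By (5) and (8),
$$x(t)=\Pi_K(e^{g\cdot\xi(t)}w(t))+O(\theta(t)).$$
Here the priors shift the argument of $\Pi_K$ by at most a prior-dependent multiple of $\gamma(t)$, which is below $\gamma(t)^{1/3}$ for large $T$. Substituting in (10) and expanding (14) about its rest point gives

$$y(t+1)=(I+\gamma(t)A)y(t)+\gamma(t)[\mu(t)+\rho(t)],\qquad \|\rho(t)\|\le c_1(\|y(t)\|^2+\theta(t)). \tag{17}$$

The term $\mu(t)$ is obtained by applying $(J,I,H)$ to $d(t)-x(t)$. It is a bounded martingale difference, defined for all $t\geq T$.

*Step 5: the noise.* Define $\zeta(T)=0$ and $\zeta(t+1)=(I+\gamma(t)A)\zeta(t)+\gamma(t)\mu(t)$. Then $\zeta(t)$ is a sum of the $\mu(j)$ with deterministic matrix weights. The sum $V(t)$ of the squared norms of these weights satisfies
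$$V(t+1)\le(1-2\kappa\gamma(t))V(t)+\gamma(t)^2 .$$
If $\sigma_0\le\kappa$, then (12) and induction give $V(t)\le\gamma(t)/\kappa$. Azuma's inequality, applied to each coordinate, yields
$$P\{\|\zeta(t)\|>\gamma(t)^{1/3}\}\le c\exp(-\gamma(t)^{-1/3}/c).$$
By (12) the sum of these bounds over $t\ge T$ tends to 0. Discard these events too.

*Step 6: conclusion.* Let $R=\max\{c_0,2c_1/\kappa\}$. Since $\theta(t)\le\sigma_0+T^{(\alpha-1)/3}$, we may assume $(R+1)^2\theta(t)\le1$ for all $t\ge T$. We claim that for all $t\ge T$,
$$t<\nu\quad\text{and}\quad\|y(t)-\zeta(t)\|\le R\,\theta(t).$$
This holds at $T$ by (15). If it holds at $t$, then $\|y(t)\|^2\le(R+1)^2\theta(t)^2\le\theta(t)$. By (17) and (12),
$$\|y(t+1)-\zeta(t+1)\|\le(1-2\kappa\gamma(t))R\theta(t)+2c_1\gamma(t)\theta(t)\le(1-\kappa\gamma(t))R\theta(t)\le R\theta(t+1).$$
Thus $\|y(t+1)\|\le(R+1)\theta(t+1)\le1$. Also $|p(t+1)-p^*|\le c\sigma_0+c/T\le\delta_0$ by (16). This proves the claim.

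It follows that $p(t)\to p^*$ and $|\xi(t)|+|z(t)-p(t)|\le c\,\theta(t)\le\theta(t)^{1/2}$ for all $t\ge T$. So the trial is never abandoned.

Finally, by the implicit function theorem, $p^*,w^*,J,C$ and $A$ vary continuously with the game. The filter, the norm and the constants can therefore be fixed on a neighborhood of $u$. Once $\sigma_0$ and the plan are chosen, the strict inequality (15) persists on a smaller neighborhood. Steps 3 to 6 then apply unchanged. ∎

**Lemma 6.** In a generic game, conclusions 1 to 3 of Theorem 2 hold almost surely on the event that some trial is never abandoned.

**Proof.** On this event $s(t)=\bar\sigma(t)$ eventually, by (A2). Since $\theta(t)\to0$, the test gives $\xi(t)\to0$ and $z(t)-p(t)\to0$. Conclusion 1 follows.

We next show that $x(t)-p(t)\to0$. Take $\gamma(t)=1/((t+1)\bar\sigma(t))$ and fix δ>0. Let $t'$ be the first date with $\sum_{t\le j<t'}\gamma(j)\ge\delta$. This sum tends to δ as $t\to\infty$, and
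$$\sum_{t\le j<t'}\frac1{j+1}\le(\delta+o(1))\,\bar\sigma(t).$$
So, uniformly for $t\le j\le t'$, we have $\sigma(j)/\sigma(t)\to1$, and $|p(j)-p(t)|\le c\,\delta\,\bar\sigma(t)$ for large $t$. By (8),
$$\omega(j)=\lambda(\omega(t)+h),\qquad \lambda=1+o(1),\quad |h|\le c\delta+o(1).$$

Maximizing $\lambda(\omega+h)+\eta$ is the same as maximizing $\omega+(h+\eta/\lambda)$. Hence $|x(j)-x(t)|$ is at most a constant times the total variation distance between the laws of η and $h+\eta/\lambda$. Translations and dilations act continuously on $L^1$. So $\limsup_t\max_j|x(j)-x(t)|\le\epsilon(\delta)$, where $\epsilon(\delta)\to0$ as $\delta\to0$.

Now by (10),
$$z(t')-z(t)=\sum_{t\le j<t'}\gamma(j)[x(j)-z(j)]+\sum_{t\le j<t'}\gamma(j)[d(j)-x(j)].$$
We have $\max_j|z(j)-p(t)|\to0$, so the left side tends to 0. The squared weights in the last sum total $O(t^{\alpha-1})$, so that sum tends to 0 almost surely, by Azuma's inequality and the Borel-Cantelli lemma. Therefore $\limsup_t|x(t)-p(t)|\le\epsilon(\delta)$. Let $\delta\to0$ along a sequence.

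Suppose an action is inferior at some cluster point of $p(t)$. Along the corresponding subsequence its probability under $x(t)$ tends to 0, and hence so does its probability under $p(t)$. Every cluster point is thus a NE. The cluster set is connected, because the steps in (7) vanish. By (G1) it is a single point $p^*$, which proves conclusion 2.

Let $K$ be the support of $p^*$. By (5), eventually $r(x(t))\le c\,\bar\sigma(t)$. The supremum in (13) is almost surely finite for every $K$, so (12) gives $r(p(t))=O(\bar\sigma(t))$. By (5) and (8),
$$\Pi_K\big([v_K(p(t))+O(1/t)]/\sigma(t)\big)\to p^*.$$
The argument of $\Pi_K$ therefore converges to $w^*$, and $v_K(p(t))=O(\bar\sigma(t))$. Conclusion 3 follows from (4). ∎

**Proof of Theorem 2.** If every trial is abandoned, the program of Lemma 5 is tried infinitely often, at dates tending to infinity. Each sufficiently late attempt has conditional probability at least 1/2 of never being abandoned. So this event has probability 0. Apply Lemma 6. ∎

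The theorem also has a consequence for *every* game. Let each player privately add independent uniform draws from $[-\epsilon,\epsilon]$ to his payoff table, once and for all. The perturbed game is almost surely generic, so play converges almost surely to a $2\epsilon$-equilibrium of the original game.

## 5. Convergence to the End of the Homotopy Path

In Theorem 2 an early program may happen to succeed at a NE other than the end of Γ. With logit shocks we can make this unlikely, and also avoid the blind search, by first running some experiments. In this case the end of Γ is the *limiting logit equilibrium* of McKelvey and Palfrey (1995).

The algorithm depends on the game only through $v$, so we identify games with points $v$ of a finite-dimensional normed space. Let $b_1,b_2,\dots$ list the rational plans. Let $P_j(v)$ be the endpoint of (6) under $b_j$, started at the barycenter $p^0=\Pi(0)$.

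**Lemma 7.** With logit shocks, almost every $v$ has the following property: if $P_j(v')=P_j(v)$ for all $j$, then $v'=v$.

**Proof.** By continuity the two games have the same trajectories from $p^0$ under all plans. Their vector fields thus agree at every reachable point, and since Π is injective, $v=v'$ there. Both maps are polynomials, so it suffices to show that the reachable set has an interior point.

For almost every $v$, the coordinates of $v(p^0)$ are rationally independent. The exponentials of the coordinates of $\beta v(p^0)$ are then algebraically independent functions of β. By the logit formula, a linear combination of the coordinates of $\Pi(w)$ that is constant along the ray $w=\beta v(p^0)$ is constant on all of $R^n$, and hence trivial. So the vectors $F(p^0,\beta)$, β>0, span $R^n$.

Choose $\beta_1,\dots,\beta_n$ giving a basis, and apply them in turn for durations $\tau_1,\dots,\tau_n$. The endpoint has an invertible derivative with respect to the durations at 0. Small positive durations therefore reach an open set. ∎

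**Theorem 3.** For logit shocks there are thermostats $\Theta_1,\Theta_2,\dots$, each satisfying Theorem 2, with the following property. For almost every game and all priors, the probability under $\Theta_L$ that the first trial succeeds, and that play converges to the limiting logit equilibrium, tends to 1 as $L\to\infty$.

**Proof.** We first check that the end $p^*$ of Γ persists under small changes of a generic game. Let $k_i$ be the reference action in $K_i$. Near $(p,\sigma)=(p^*,0)$, the logit equations say that $v_K(p)$ equals σ times the vector of log odds within $K$, and that
$$p_i(l)=p_i(k_i)\exp(-\Delta_{il}(p)/\sigma)\qquad(l\notin K_i),$$
where $\Delta_{il}>0$ is the payoff gap. Extend the exponential by 0 for $\sigma\le0$. The system is then smooth in $(p,\sigma,v)$, and its $p$-derivative at $(p^*,0)$ is invertible by (G1).

So for all nearby games, the solutions in a fixed neighborhood of $(p^*,0)$ form a graph over σ that ends at the nearby NE. The compact part of Γ that joins small β to this neighborhood consists of regular zeros, and so it also persists.

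By Lemma 5, each generic game is therefore the center of an open ball with an associated program. In every generic game in the ball, that program leads to the limiting logit equilibrium with probability tending to 1 as $T_0\to\infty$. Choose countably many such balls $O_1,O_2,\dots$ that cover the generic games.

The thermostat $\Theta_L$ holds σ=1 until a late date, at least $L$. It then runs $b_1,\dots,b_L$ as steering phases, each preceded by a long phase at very small β, and records the frequencies $\hat P_j$ at the end of each. As $\beta\to0$, $F(p,\beta)\to p^0-p$ uniformly on bounded sets of games. By Lemma 4, the hot phases and then the starting date can be chosen so that
$$P\{|\hat P_j-P_j(v)|\le1/L\text{ for all }j\le L\}\ge1-1/L$$
whenever $|v|\le L$ and the posterior means are within $L/t$ of $p(t)$.

Let $\hat v_L$ be a game of least norm satisfying these $L$ inequalities, or 0 if there is none. On the displayed event, $|\hat v_L|\le|v|$ and $|P_j(\hat v_L)-P_j(v)|\le2/L$ for $j\le L$. By compactness and Lemma 7, $\hat v_L\to v$ in probability for almost every $v$.

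For its first trial, $\Theta_L$ uses the program of the first ball containing $\hat v_L$, if there is one. It then continues with the list of Section 4, so the proof of Theorem 2 applies. Almost every $v$ lies on the boundary of none of the balls. For such $v$, with probability tending to 1, the chosen ball is the first one containing $v$. Its program is started after date $L$, and Lemma 5 gives the result. ∎

## 6. Nonconvergence of the Algorithm without Feedback

Consider the game of Jordan (1993), in which three players have two actions each. Player 1 earns 1 if he matches player 2, player 2 earns 1 if he matches player 3, and player 3 earns 1 if he differs from player 1. All other payoffs are 0. Thus
$$v(p)=(2p_2-1,\ 2p_3-1,\ 1-2p_1),$$
and the unique NE is $p^*=(1/2,1/2,1/2)$.

Since $C$ is a positive diagonal matrix, the eigenvalues of $CJ$ are the cube roots of a negative number. One has negative real part and two have positive real part. Every nearby game has a unique NE, which is interior and has the same sign pattern of eigenvalues.

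Part 1 of the next theorem is in the spirit of Pemantle (1990) and Benaïm and Hirsch (1999). We give a direct proof that allows vanishing σ and also yields part 2.

**Theorem 4.** Assume (A1) and (A2).

1. In every game near Jordan's, if $\sigma(t)=\bar\sigma(t)$, then $x(t)$ converges to the NE with probability 0.
2. In Jordan's game itself with logit shocks, under any thermostat, the event that $\sigma(t)/\bar\sigma(t)\to1$ and $x(t)\to p^*$ has probability 0.

**Proof.** Put $A=CJ$ and $\gamma=\gamma(t)=1/((t+1)\bar\sigma(t))$, and let Δ denote the increment from $t$ to $t+1$.

For part 1, take two independent runs $p,p'$ and set $D(t)=t(p(t)-p'(t))$. Let Ω be the event that the choice probabilities converge to $p^*$ in both runs. For part 2, set $D(t)=t(p(t)-p^*)$ and let Ω be the stated event; here $w^*=0$. In both cases we must show $P(\Omega)=0$.

The increment $\Delta D$ equals $d(t)-d'(t)$ or $d(t)-p^*$, so it is bounded. On Ω, in each run, $\omega(t)\to w^*$, and $p(t)\to p^*$ by the martingale law of large numbers. Linearizing (8) and using the invertibility of $J$, we obtain on Ω

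$$\gamma D\to0,\qquad E_t\Delta D=\gamma[(A+o(1))D+O(1)],\qquad E_t[\Delta D\,\Delta D^\top]\to\Sigma, \tag{18}$$

where Σ is a fixed positive definite matrix.

Choose a symmetric $Q$ such that $QA+A^\top Q$ is positive definite and $\mathrm{tr}(Q\Sigma)>0$. To do so, take a large multiple of a Liapunov form for $-A$ on the unstable subspace, and subtract a Liapunov form for $A$ on the stable subspace. By (18) there is a constant κ>0 such that, on Ω, eventually

$$\gamma|D|\le1\quad\text{and}\quad E_t\Delta(D^\top QD)\ge\kappa(\gamma|D|^2+1). \tag{19}$$

Let ν be the first date $t\ge T$ at which (19) fails. It suffices to show that ν is almost surely finite for every large $T$.

Put $Y=\gamma D^\top QD$ and $h=\gamma^2|D|^2+\gamma$. By (A2), $|\Delta\gamma|\le\gamma/t=o(\gamma^2)$. So for $T\le t<\nu$,
$$E_t\Delta Y\ge\kappa h/2,\qquad(\Delta Y)^2\le c\,h\le2c .$$

Let $\phi(Y)=\sqrt{Y^2+a^2}-Y>0$, where $a>0$. Then
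$$\phi'=-\phi/\sqrt{Y^2+a^2},\qquad 0<\phi''\le2|\phi'|/a .$$
For large $a$, the second bound shows that $|\phi'|$ changes by a factor of at most 2 over one step. Taylor's theorem then gives, for $a$ large enough,
$$E_t\Delta\phi(Y)\le-\kappa|\phi'(Y)|h/4\le-\kappa'\gamma\,\phi(Y)$$
for some $\kappa'>0$. The last step uses $\sqrt{Y^2+a^2}\le c\,h/\gamma$.

Before ν we have $|Y|\le c/\gamma\le ct$, and so $\phi(Y)\ge1/(ct)$. Hence
$$P\{\nu>t\}\le c\,t\,\exp\Big(-\kappa'\sum_{T\le j<t}\gamma(j)\Big)\,E\phi(Y(T)).$$
Since $t\gamma(t)\to\infty$, the sum grows faster than any multiple of $\log t$. The right side therefore tends to 0. ∎

Thus in almost every game near Jordan's, play converges to the NE with probability 0 under the schedule $c/\sqrt t$. It converges with probability 1 under a thermostat for which $\sigma(t)=(1+o(1))\,c/\sqrt t$.

## References

Abed, E., H. Wang and R. Chen (1994). Stabilization of period doubling bifurcations and implications for control of chaos. *Physica D* 70.

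Barton, D. and J. Sieber (2013). Systematic experimental exploration of bifurcations with non-invasive control. *Physical Review E* 87.

Benaïm, M. and M. Hirsch (1999). Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games and Economic Behavior* (*GEB*) 29.

Brock, W., R. Marimon, J. Rust and T. Sargent (1988). Informationally decentralized learning algorithms for finite-player, finite-action games of incomplete information. Manuscript.

Coron, J.-M. and E. Trélat (2004). Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM Journal on Control and Optimization* 43.

Foster, D. and H. P. Young (2003). Learning, hypothesis testing, and Nash equilibrium. *GEB* 45.

Foster, D. and H. P. Young (2006). Regret testing. *Theoretical Economics* 1.

Fudenberg, D. and D. Kreps (1993). Learning mixed equilibria. *GEB* 5.

Germano, F. and G. Lugosi (2007). Global Nash convergence of Foster and Young's regret testing. *GEB* 60.

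Harsanyi, J. (1973). Oddness of the number of equilibrium points: a new proof. *International Journal of Game Theory* 2.

Hart, S. and A. Mas-Colell (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93.

Hart, S. and A. Mas-Colell (2006). Stochastic uncoupled dynamics and Nash equilibrium. *GEB* 57.

Hofbauer, J. and E. Hopkins (2005). Learning in perturbed asymmetric games. *GEB* 52.

Hofbauer, J. and W. Sandholm (2002). On the global convergence of stochastic fictitious play. *Econometrica* 70.

Jordan, J. (1993). Three problems in learning mixed-strategy Nash equilibria. *GEB* 5.

Katok, A. and B. Hasselblatt (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge.

Leonardos, S. and G. Piliouras (2020). Exploration-exploitation in multi-agent learning: catastrophe theory meets game theory. arXiv:2012.03083.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems and Control Letters* 6.

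McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data*. MIT Press.

McKelvey, R. and T. Palfrey (1995). Quantal response equilibria for normal form games. *GEB* 10.

Ott, E., C. Grebogi and J. Yorke (1990). Controlling chaos. *Physical Review Letters* 64.

Panagiotopoulos, I., J. Starke, J. Sieber and W. Just (2022). Continuation with non-invasive control schemes. arXiv:2203.02484.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18.

Shamma, J. and G. Arslan (2005). Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control* 50.

Shapley, L. (1964). Some topics in two-person games. In *Advances in Game Theory*. Princeton.

Siettos, C., D. Maroudas and I. Kevrekidis (2003). Coarse bifurcation diagrams via microscopic simulators. arXiv:nlin/0302005.

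Sontag, E. (1998). *Mathematical Control Theory*, 2nd edition. Springer.

Toonsi, S. and J. Shamma (2025). Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874.
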